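# The Fractal Dimension of Hinge-Loss SGD Counts Support Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hausdorff dimension of the invariant measure of stochastic gradient descent (SGD) has been proposed as a measure of capacity. For support vector machines, the known estimate of this dimension ignores the data and diverges as the regularization vanishes. We determine how far it can be improved for the unsmoothed hinge loss. For rational hyperparameters and almost every dataset, we prove an exact formula when there are many batches. At batch-size one, we prove two-sided bounds for every amount of regularization. They show that the dimension is a soft count of support vectors. For nondegenerate problems it converges, as the step-size vanishes, to the number of support vectors, capped by the ambient dimension. On separable data it obeys a margin bound that is independent of the regularization, and an example attains this bound up to a factor that tends to one for small step-sizes. The lower bounds rest on a structure theorem for overlapping self-similar series in $\mathbb R^d$ with dependent digits.

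## 1 Introduction

Given features $a_i\in\mathbb R^d$ and labels $y_i\in\{-1,1\}$, a support vector machine (SVM) minimizes
$$F(w):=\frac1n\sum_{i=1}^n\big(1-\langle x_i,w\rangle\big)_++\frac\lambda2\|w\|^2,\qquad x_i:=y_ia_i. \tag{1}$$
Split the $n\ge2$ examples into $m=n/b$ batches $S_1,\dots,S_m$ of size $b$, and let the $U_t$ be independent and uniform on $\{1,\dots,m\}$. Call $\mathcal A(w):=\{i:\langle x_i,w\rangle<1\}$ the set of *violators*. SGD with constant step-size $\eta$ is
$$w_t=(1-\eta\lambda)\,w_{t-1}+\frac\eta b\sum_{i\in S_{U_t}\cap\mathcal A(w_{t-1})}x_i. \tag{2}$$

Camuto et al. [1] viewed such recursions as iterated function systems (IFS) and related generalization to the dimension of the invariant measure $\mu$. For a smoothed hinge loss and a sufficiently small step-size, they obtained [1, Appendix B]
$$\dim\mu\le\frac{\log(n/b)}{\log(1/(1-\eta\lambda))}. \tag{3}$$
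The right side does not involve the smoothing, and we will see that it remains a valid bound for (2). However, neither the margin nor the number of support vectors appears in it.

There are two reasons to expect a smaller dimension. All batches without a violator apply the same map, so the choice among them leaves no trace. Also, repeated updates on one example move the iterate along a single direction, which holds at most one unit of dimension. We prove that these two effects essentially determine the answer.

Work on fractal dimension in learning has mostly taken the dimension as an input to a generalization bound [2, 3, 4] or measured it empirically [5]. To our knowledge, it has not been determined for (2). Lower bounds are difficult because the images of the maps overlap heavily when $\eta\lambda$ is small. Hochman's theorems on overlaps [6, 7] and later advances [8, 9, 10, 11] assume independent digits, whereas each update in (2) depends discontinuously on the whole past. Jordan and Rapaport [12] allow ergodic digits, but work on the line. Transversality results for place-dependent probabilities [13] need regularity that (2) lacks.

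We contribute the following.

- We prove an **exact formula** for $\dim\mu$ when $m\eta\lambda\ge\log(em)$. Up to a factor $1+1/\log m$ and the cap at $d$, it equals (3) times the fraction of batches containing a violator (Theorem 1).
- For $b=1$ and any $\lambda$, we prove **two-sided bounds** to which each example contributes at most one (Theorem 2). They recover the number of support vectors as $\eta\to0$ (Corollary 1).
- For data of radius $R$ and margin $\gamma$, we prove $\dim\mu\le(1+\eta R^2)\log(en)/(\eta\gamma^2)$ when $b=1$. An **example** shows that this is asymptotically sharp up to the factor $1+\eta R^2$ (Propositions 2 and 3).
- We deduce that the dimension controls the test error at finite $n$ (Corollary 2).

**Notation.** Put $\rho:=1-\eta\lambda$, which we assume lies in $(0,1)$, and $\chi:=\log(1/\rho)\ge\eta\lambda$. The matrix $X$ has columns $x_i$, and $R$ bounds their norms. We write $H$ for Shannon entropy and $I$ for mutual information.

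## 2 Technical Background on Entropy and Dimension

**Entropy at a scale.** For a bounded random vector $Z\in\mathbb R^d$, let $H(Z;r)$ be the entropy of the cell containing $Z$ in the grid of side $r$. We use the same notation for laws. This quantity is concave in the law. It changes by $O(1)$ if the grid is moved by an isometry, $r$ is changed by a bounded factor, or $Z$ is moved by $O(r)$.

Suppose $Z$ and $Z'$ lie in a set of diameter $O(1)$ and are within $O(r)$ of each other outside an event of probability $\varepsilon$. Fano's inequality then gives
$$|H(Z;r)-H(Z';r)|\le O(1)+\varepsilon d\log(1/r). \tag{4}$$

**Self-similar series.** Let $(g_t)_{t\in\mathbb Z}$ be a stationary ergodic process with finitely many values in $\mathbb R^d$, and set
$$Y:=\sum_{t\ge0}\rho^tg_t,\qquad Y_k:=\sum_{0\le t<k}\rho^tg_t. \tag{5}$$
Feng and Hu [14, Theorem 2.8] proved that the local dimension of the law of $Y$ exists and is constant almost everywhere. This constant, denoted $\dim Y$, therefore equals the upper Hausdorff dimension used in [1], and
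$$\dim Y=\lim_{r\to0}H(Y;r)/\log(1/r). \tag{6}$$
Every linear image of $Y$ is again of the form (5). Since $\|Y-Y_k\|=O(\rho^k)$, we also have
$$\dim Y\le h(g)/\chi, \tag{7}$$
where $h(g)$ is the entropy rate of the digits.

## 3 The Dimension of Hinge-Loss SGD as an IFS

Let $\mu$ be any ergodic invariant measure of (2); we do not assume uniqueness. Let $(W_t,U_t)_{t\in\mathbb Z}$ be the corresponding stationary ergodic process. Let $\xi_t\in\{0,1\}^n$ be the indicator of $S_{U_t}\cap\mathcal A(W_{t-1})$. Iterating (2) gives
$$W_t=\frac\eta bX\alpha_t,\qquad\alpha_t:=\sum_{s\ge0}\rho^s\xi_{t-s},\qquad\|W_t\|\le R/\lambda. \tag{8}$$
Thus $W_0$ has the form (5). Given the past, $\xi_t$ takes at most $m$ values, so (7) yields (3).

Our lower bounds use two assumptions. The first holds for all floating-point hyperparameters.

**H1.** The number $\eta\lambda$ is rational.

**H2.** There are $c,\tau>0$ such that, for all $s\le d$ and all linearly independent $z_1,\dots,z_s\in\mathbb Z^n$,
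$$\|Xz_1\wedge\dots\wedge Xz_s\|\ge c\,(\max_i\|z_i\|)^{-\tau}.$$

The maps in (2) are discontinuous, so the existence of $\mu$ also needs an argument.

**Proposition 1.** *(i) H2 holds whenever $x_1,\dots,x_n$ are linearly independent. For all $n$ and $d$, it holds for Lebesgue-almost every $X$.*

*(ii) Assume H1. Suppose that for no $i$ is $1/\eta$ a rational linear combination of $\langle x_i,x_1\rangle,\dots,\langle x_i,x_n\rangle$, which is the case for almost every $X$. Then (2) has an ergodic invariant measure.*

In particular, H2 holds for a kernel SVM with a strictly positive definite kernel and distinct inputs.

Our first result covers fixed $\eta,\lambda,b$ and large $n$.

**Theorem 1.** *Assume H1, H2 and $m\chi\ge\log(em)$. Let $p(w)$ be the fraction of batches that meet $\mathcal A(w)$. Every ergodic invariant measure satisfies*
$$\dim\mu=\min\Big\{d,\ \frac1\chi\int\Big[p\log m+(1-p)\log\frac1{1-p}\Big]\mathrm d\mu\Big\}.$$

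The integrand lies between $p\log m$ and $p\log(em)$. Hence (3) improves by the factor $\int p\,\mathrm d\mu$ and, below the cap $d$, essentially no further.

Some arithmetic assumption on $\rho$ is necessary. Take $b=1$, independent features and $\lambda>R^2$, so that every example always violates. If $\rho+\rho^2=1$, then the index words $(i,j,j)$ and $(j,i,i)$, most recent first, give the same map. Applying (7) to blocks of three steps gives $\dim\mu<\log n/\chi$, so the formula fails for large $n$.

When $\eta\lambda$ is smaller, individual directions fill up. For $b=1$, define the update frequencies
$$q_i:=\mathbb P(\xi^i_t=1)=\tfrac1n\,\mu\{w:i\in\mathcal A(w)\},\qquad q:=\sum_iq_i.$$
Here $q$ is the mean training margin error. By (8), $\mathbb EW_0=\sum_i(q_i/\lambda)x_i$, so the $q_i/\lambda$ are the dual coefficients of the averaged iterate.

**Theorem 2.** *Assume H1, H2 and $b=1$. Put $t_i:=\min\{1,q_i\log n/\chi\}$ and $D:=\sum_it_i$. Every ergodic invariant measure satisfies*
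$$\min\Big\{d,\ D-\min_it_i\Big\}\ \le\ \dim\mu\ \le\ \min\Big\{d,\ \sum_{i=1}^n\min\Big\{1,\frac{q_i\log(e/q_i)}\chi\Big\},\ \frac{q\log(en)}\chi\Big\}.$$
*The upper bound needs neither H1 nor H2.*

To compare the two sides, use $x\log(e/x)\le Lx+e^{-L}$ with $L=\log(n/\chi)$. For $1/n\le\chi\le1$, this gives
$$\min\{d,D-1\}\le\dim\mu\le\min\{d,2D+1\}.$$

The quantity $D$ is a soft count of support vectors, and it becomes exact for small steps. Let $w^*$ minimize (1), and let $N_{\rm sv}:=|\{i:\langle x_i,w^*\rangle\le1\}|$. Optimality means $\lambda w^*=\sum_iq_i^*x_i$. Here $q_i^*=1/n$ for violators, $q_i^*=0$ when $\langle x_i,w^*\rangle>1$, and $q_i^*\in[0,1/n]$ on the margin $\langle x_i,w^*\rangle=1$. Call the problem *nondegenerate* if $N_{\rm sv}<n$ and the examples on the margin are linearly independent with $q_i^*>0$.

**Corollary 1.** *Fix $\lambda$ and a nondegenerate problem satisfying H2, and let $b=1$. If $\eta\to0$ subject to H1, then any ergodic invariant measures $\mu_\eta$ satisfy*
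$$\dim\mu_\eta\longrightarrow\min\{d,N_{\rm sv}\}.$$

In this limit (3) diverges. Note that the iterates are not built from the support vectors alone. Every $q_i$ is positive, since repeatedly drawing example $i$ without an update shrinks the iterate until $i$ violates.

The main tool behind the lower bounds is the following result.

**Theorem 3.** *For every series (5), there is a subspace $V\subset\mathbb R^d$ such that the orthogonal projection $P$ onto $V^\perp$ satisfies, for every $\Gamma>0$,*
$$\dim Y\ \ge\ \dim V+\limsup_{k\to\infty}\frac{H(PY_k;2^{-\Gamma k})}{k\chi}.$$

For independent digits, statements of this kind are due to Hochman [6, 7], whose notion of saturated directions we follow (see also [8]). His proofs use the convolution structure of $Y$, which is absent here. We instead show that if no direction is saturated, the local shape of the measure near a point identifies the point. We also use local entropy averages [15] and randomly translated grids, as in [16].

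The subspace $V$ is unknown, and projecting along it can create exact overlaps. We replace it by a rational subspace, in the spirit of Rapaport [17]. We then read the updates in chronological order modulo powers of the denominator of $\rho$. In this order, later updates cannot cancel the randomness of earlier ones.

## 4 Analytical Estimates for the Dimension and the Test Error

Throughout this section, $b=1$.

**Margin bound.** A stationary form of Novikoff's argument [18] bounds $q$, and hence the dimension.

**Proposition 2.** *Let $\hat L(u):=\frac1n\sum_i(1-\langle x_i,u\rangle)_+$. For every ergodic invariant measure and every $u\in\mathbb R^d$,*
$$\dim\mu\le\Big(\frac{2\hat L(u)}{\eta\lambda}+\frac{(1+\eta R^2)\|u\|^2}\eta\Big)\log(en).$$
*In particular, if some unit vector has inner product at least $\gamma$ with every $x_i$, then $\dim\mu\le(1+\eta R^2)\log(en)/(\eta\gamma^2)$.*

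**A matching example.** The factor $\log n$ and the dependence on $\eta\gamma^2$ are both necessary.

**Proposition 3.** *Fix $\eta,\gamma,\varepsilon>0$, and let $x_i=\gamma e_0+\varepsilon e_i\in\mathbb R^{n+1}$. Let $n\to\infty$ and $\lambda\to0$ at any relative speed, subject to H1. Every ergodic invariant measure satisfies*
$$\dim\mu\ge(1-o(1))\frac{\log n}{\eta\gamma^2}.$$

These data have margin at least $\gamma$ and $R^2=\gamma^2+\varepsilon^2$. By Proposition 1, invariant measures exist whenever $1/\eta\notin\mathbb Q\gamma^2+\mathbb Q\varepsilon^2$.

**Test error.** By the lower bound in Theorem 2, a small dimension forces the iterate to be nearly a combination of few examples. Truncation as in [19] and sample compression [20] then give the following.

**Corollary 2.** *Let the examples be i.i.d. copies of $x=ya$ with $\|x\|\le R$. Assume that H2 holds almost surely, that H1 holds, and that $\eta\lambda\le1/2$. Put $L:=\log(n(1+4R^2/\lambda))$. With probability at least $1-\zeta$, every ergodic invariant measure satisfies*
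$$\int\mathbb P_x(\langle x,w\rangle\le0)\,\mathrm d\mu(w)\le2q+\frac{16L^2}{\log n}\cdot\frac{\dim\mu+1}n+\frac{2\log(2/\zeta)}n.$$

When $R^2/\lambda$ is polynomial in $n$, the middle term is $O((\dim\mu+1)\log n/n)$. The dimension thus takes the place of the number of support vectors in the classical compression bound.

## 5 Conclusion

For the hinge loss, we have identified the dimension of the invariant measure of SGD with classical quantities: the frequency of violations, the number of support vectors and, in the worst case, the margin. Our lower bounds show how much of (3) can be removed.

The results concern the unsmoothed loss, and we make no claim about the dimension at a fixed positive smoothing. We also leave open the lower bounds for almost every real $\eta\lambda$, and the analogue of Theorem 2 for $b>1$.

# Appendix

Appendix A proves Theorem 3 and does not involve SGD. Appendix B proves the remaining statements.

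## A Proof of Theorem 3

The statement does not depend on the base of the logarithm, and in this appendix we use base 2. Let $\pi$ be the law of $Y$, let $s:=\dim Y$, and let $P_v$ be the orthogonal projection onto $v^\perp$.

By (6), $\dim P_vY\ge s-1$ for every unit vector $v$. If equality holds for some $v$, replace $Y$ by $P_vY$, viewed in $v^\perp$, and repeat. Let $V$ be the span of the removed directions. The procedure ends either in the zero space, where there is nothing left to prove, or at a series satisfying
$$\dim P_vY>s-1\quad\text{for every unit vector }v. \tag{9}$$
It therefore suffices to show that (9) implies
$$H(Y_k;2^{-\Gamma k})\le sk\chi+o(k). \tag{10}$$

In place of independence, we use the identity
$$I(g_{[0,k)};g_{<0})=I(g_{[0,k)};g_{\ge k})=H(g_{[0,k)})-k\,h(g)=o(k). \tag{11}$$

### A.1 Entropy inside a random cube

Let $\mathcal D_j(z)$ be the dyadic cube of side $2^{-j}$ containing $z$. Let $\Theta$ be uniform on $[0,1)^d$ and independent of everything else. For $j\ge0$, let $E_j$ be the cube containing $0$ in the level-$j$ dyadic grid translated by $\Theta$.

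For a random vector $Z$, the cubes $Z+E_j$ are distributed, jointly with $Z$, as the cells containing $Z$ in an independently and uniformly translated grid. Given $Z+E_j=C$, the law of $Z$ is therefore its normalized restriction to $C$. This remains true after conditioning on any of the digits.

Let $\nu_j$ be the normalized restriction of $\pi$ to $Y+E_j$, rescaled to $[0,1)^d$.

**Lemma 1.** *For every linear map $P_0$ and every $a<\dim P_0Y$, there is a neighborhood $\mathcal U$ of $P_0$ with the following property. With probability tending to one as $l\to\infty$, uniformly in $j$,*
$$H(P\nu_j;2^{-l})\ge al\quad\text{for all }P\in\mathcal U.$$

*Proof.* We may assume $a\ge0$. Fix $a<a'<\dim P_0Y$, and let $T$ be the shift on digit sequences. Let $F_P^k$ be the entropy at scale $\rho^k$ of the conditional law of $PY$ given $g_{<0}$. The digits $g_{[0,k)}$ determine $PY$ up to $O(\rho^k)$. Together with (6) and (11), this gives
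$$\mathbb EF_{P_0}^k=k\chi\dim P_0Y+o(k).$$
Applying the chain rule at scale $\rho^k$ and then conditioning on $g_{[0,k)}$ gives
$$F_P^{k+k'}\ge F_P^k+\mathbb E[F_P^{k'}\circ T^k\mid g_{<0}]-O(1).$$
Moreover, $F_P^k=F_{P_0}^k+O(1)$ on $\mathcal U:=\{P:\|P-P_0\|<\rho^k\}$.

Iterate the last display over $M:=\lfloor N/k\rfloor-1$ blocks of length $k$, and average over the starting offsets $0,\dots,k-1$. For all $P\in\mathcal U$, we obtain
$$F_P^N\ge\frac1k\sum_{t<Mk}\mathbb E[F_{P_0}^k\circ T^t\mid g_{<0}]-O(N/k+1).$$
By the ergodic theorem, the first term divided by $N$ converges in $L^1$ to $\mathbb EF^k_{P_0}/k$. Fix $k$ large. There are then events $\Omega_N$, determined by $g_{<0}$ and of probability tending to one, on which $F_P^N\ge a'N\chi$ for all $P\in\mathcal U$.

Given $j$ and $l$, let $t$ be least with $\rho^t\le2^{-j}/l$, and let $N$ be greatest with $\rho^{t+N}\ge2^{-j-l}$. Then $N\chi=l-O(\log l)$. Given $g_{<t}$, the point $Y$ is confined to a ball of radius $O(2^{-j}/l)$ about $Y_t$. Let $\mathcal E$ be the event that this ball lies in $C:=Y+E_j$ and that $T^{-t}\Omega_N$ occurs. Its probability tends to one, uniformly in $j$.

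The event $\mathcal E$ is determined by $(C,g_{<t})$. On it, the law of $Y$ given $(C,g_{<t})$ equals its law given $g_{<t}$. By concavity, for all $P\in\mathcal U$,
$$H(P\nu_j;2^{-l})\ge\mathbb P(\mathcal E\mid C)\,a'N\chi-O(1).$$
By Markov's inequality, $\mathbb P(\mathcal E\mid C)\to1$ in probability, uniformly in $j$. ∎

Given $c>0$, call a law $\nu$ on $[0,1)^d$ *$l$-thin* if
$$H(\nu;2^{-l})-H(P_v\nu;2^{-l})\le(1-c)l\quad\text{for every unit vector }v.$$

**Lemma 2.** *Under (9), there is $c>0$ for which*
$$\lim_{l\to\infty}\limsup_{N\to\infty}\frac1N\sum_{j<N}\mathbb P(\nu_j\text{ is not }l\text{-thin})=0.$$

*Proof.* Apply Lemma 1 to each $P_v$ and take a finite subcover of the sphere. For some $c>0$, we get $H(P_v\nu_j;2^{-l})\ge(s-1+2c)l$ for all $v$, with probability tending to one uniformly in $j$.

Put $\phi_j:=H(\nu_j;2^{-l})/l$. Lemma 1 for the identity map gives $\sup_j\mathbb E(s-\phi_j)_+\to0$. Also, $l\,\mathbb E\phi_j$ is the difference between the entropies of $Y$ at levels $j+l$ and $j$, averaged over translations of the grid. By telescoping and (6), $N^{-1}\sum_{j<N}\mathbb E\phi_j\to s$.

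Hence the average of $\mathbb E(\phi_j-s)_+$ vanishes in the iterated limit, and so does the average of $\mathbb P(\phi_j>s+c)$. Combining this with the first paragraph proves the lemma. ∎

### A.2 The first digits do not change the local shape

Write
$$A:=\rho^{-k}Y_k,\qquad B:=\sum_{t\ge0}\rho^tg_{k+t},\qquad Z:=A+B=\rho^{-k}Y.$$
Then $B$ has law $\pi$, and $I(A;B)=o(k)$ by (11). Let $\pi_Z$ be the law of $Z$.

Fix $l$. For a measure $\kappa$ and a cube $C$, divide $C$ into $2^{2ld}$ equal subcubes. Let $\kappa[C]$ be the probability vector of their normalized masses.

**Lemma 3.** *We have $I(A;Z)=sk\chi+o(k)$ and, for fixed $l$,*
$$\sum_{j\ge0}\mathbb E\big\|\pi_Z[Z+E_j]-\pi[B+E_j]\big\|_{\rm TV}^2=o(k).$$

*Proof.* Let $J_j(Z)$ be the mutual information between $A$ and the level-$j$ cell of $Z$, averaged over translations of the grid. It increases to $I(A;Z)$ as $j\to\infty$. Given $A$, the variable $Z$ is a translate of $B$. Therefore, uniformly in $j$,
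$$J_j(Z)=H(Y;\rho^k2^{-j})-H(Y;2^{-j})+O(1+I(A;B)).$$
At $j=0$, (6) gives $J_0(Z)=sk\chi+o(k)$.

Next, replace $\rho^k$ by $2^{-\lceil k\chi\rceil}$ at a cost $O(1)$. Average over $j<N$ and let $N\to\infty$ with $k$ fixed. Telescoping and (6) give $I(A;Z)=sk\chi+o(k)$.

By the chain rule,
$$J_{j+2l}(Z)-J_j(Z)=\mathbb E\,\mathrm{KL}\big(\pi_{Z|A}[Z+E_j]\,\big\|\,\pi_Z[Z+E_j]\big).$$
The sum over $j\ge0$ is at most $2l\,(I(A;Z)-J_0(Z))=o(k)$. The corresponding sum for $B$ is at most $2l\,I(A;B)=o(k)$. Finally, $\pi_{Z|A}[Z+E_j]=\pi_{B|A}[B+E_j]$. Pinsker's inequality and the triangle inequality finish the proof. ∎

### A.3 The local shape identifies the point

Fix an integer $r\ge1$, and then a large $l$. For each $j$, let $B'$ be a conditionally independent copy of $B$ given $Z$ and $\mathcal D_{j+l}(B)$, drawn independently of $\Theta$. Put
$$C:=B+E_j,\qquad C':=B'+E_j,\qquad u:=2^j(B'-B),$$
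so that $\|u\|_\infty\le2^{-l}$. Let $\partial_lC$ be the set of points within sup-distance $2^{-j-l}$ of the boundary of $C$. Let $\nu$ be the normalized restriction of $\pi$ to $C$, rescaled to the unit cube.

**Claim.** If $l$ is large in terms of $r$, $c$ and $d$, the following cannot all hold:

- (a) $\nu$ is $l$-thin;
- (b) $\pi(\partial_lC)\le\sqrt l\,2^{-l}\pi(C)$;
- (c) $\|\pi[C]-\pi[C']\|_{\rm TV}\le2^{-l}$;
- (d) $\|u\|_\infty\ge2^{-l-r}$.

Suppose that they do. By (b), the normalized restrictions of $\pi$ to $C$ and to $C'$ differ by $O(\sqrt l\,2^{-l})$ in total variation. Together with (c), this gives a coupling $(G,G')$ of $\nu$ with itself such that
$$\|G'-G-u\|_\infty\le2^{-2l}$$
outside an event of probability $O(\sqrt l\,2^{-l})$.

Glue $K:=\lfloor2^l/l\rfloor$ copies of this coupling into a Markov chain $G_0,\dots,G_K$. Every $G_i$ has law $\nu$. Outside an event of probability $O(l^{-1/2})$, we have $\|G_i-G_0-iu\|_\infty\le2^{-l}$ for all $i\le K$.

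Let $\iota$ be independent and uniform on $\{1,\dots,K\}$, and let $v:=u/\|u\|$. Use (4), and then a grid with one axis along $v$:
$$\begin{aligned}
H(\nu;2^{-l})=H(G_\iota;2^{-l})&\ge H(G_0+\iota u;2^{-l})-O(\sqrt l)\\
&\ge H(P_v\nu;2^{-l})+H\big(\langle v,G_0\rangle+\iota\|u\|;2^{-l}\,\big|\,G_0\big)-O(\sqrt l).
\end{aligned}$$
By (d), an interval of length $2^{-l}$ contains at most $2^r+1$ terms of the progression. The conditional entropy is thus at least $\log K-r-1=l-O(\log l)-r$. This contradicts (a) and proves the claim.

We now bound the probability of (d). Averaging over the grid gives
$$\mathbb E\,\frac{\pi(\partial_lC)}{\pi(C)}\le\frac{\mathrm{vol}(\partial_lC)}{\mathrm{vol}(C)}=O(2^{-l}),$$
so (b) fails with probability $O(l^{-1/2})$. The triples $(Z,B,\Theta)$ and $(Z,B',\Theta)$ have the same law. By Lemma 3, the failure probabilities of (c) therefore sum over $j$ to $o(k)$. Lemma 2 handles (a).

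Write $p_j$ for the probability of (d), and put $N:=\lceil\Gamma k\rceil$. We have shown that
$$\limsup_{k\to\infty}\frac1N\sum_{j<N}p_j\le\varepsilon_l,\qquad\text{where }\varepsilon_l\to0\text{ as }l\to\infty.$$

Let $f(i):=H(\mathcal D_i(B)\mid Z)$, which is nondecreasing in $i$. When (d) fails, $B'$ confines $B$ to $3^d$ cubes of level $j+l+r$. By conditional independence and Fano's inequality,
$$f(j+l+r)-f(j+l)=H\big(\mathcal D_{j+l+r}(B)\mid\mathcal D_{j+l}(B),Z,B'\big)\le1+d\log3+dr\,p_j.$$
The left sides, summed over $j<N$, total at least $r\,(f(N)-f(l+r))$, and $f(l+r)$ is bounded in $k$. Hence
$$\limsup_{k\to\infty}f(N)/N\le(1+d\log3)/r+d\varepsilon_l.$$
Letting $l\to\infty$ and then $r\to\infty$ gives $f(N)=o(k)$. Since $A=Z-B$, Lemma 3 yields
$$H(Y_k;2^{-\Gamma k})\le H(A;2^{-N})+O(1)\le I(A;Z)+f(N)+O(1)=sk\chi+o(k).$$
This is (10), and Theorem 3 follows. ∎

## B Postponed Proofs

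### B.1 Proof of Proposition 1

(i) Independent integer vectors satisfy $\|z_1\wedge\dots\wedge z_s\|\ge1$. If $X$ is injective, H2 follows at once.

For the second statement, let $X$ be standard Gaussian. Then $\|Xz_1\wedge\dots\wedge Xz_s\|$ is distributed as $\|z_1\wedge\dots\wedge z_s\|$ times a product of $s$ chi variables, each with at least one degree of freedom. It is therefore below $\delta\le1$ with probability at most $d\delta^{1/d}$.

There are at most $d(2T+1)^{nd}$ tuples with norms at most $T$. Take $\delta=T^{-\tau}$ with $\tau=d(nd+2)$, and apply Borel–Cantelli over integers $T$. The finitely many remaining wedge products are almost surely nonzero and are absorbed in $c$.

(ii) Start (2) at $0$. Take a weak limit point of the Cesàro averages of the shifted laws of $(w_t,\xi_t)$ on the compact path space. The limit is stationary and satisfies $W_t=\rho W_{t-1}+(\eta/b)X\xi_t$.

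Suppose $\langle x_i,W_0\rangle=1$ with positive probability. By Poincaré recurrence, some path also has $\langle x_i,W_k\rangle=1$ for some $k\ge1$. Then
$$(1-\rho^k)\,b/\eta=\sum_{t=1}^k\rho^{k-t}\langle x_i,X\xi_t\rangle,$$
which the hypothesis excludes.

Thus the law of $W_0$ gives no mass to the discontinuities of the maps in (2). The Krylov–Bogolyubov argument shows that it is invariant, and we take an ergodic component. The excluded matrices $X$ lie in countably many proper algebraic sets. ∎

### B.2 Proof of Theorems 1 and 2

**Upper bounds.** By (8), $\xi_{\le0}$ determines $W_0$. Given $\xi_{\le0}$, the vector $\xi_1$ takes $mp(W_0)$ distinct nonzero values, each with probability $1/m$, and is zero otherwise. Hence
$$h:=h(\xi)=\int\Big[p\log m+(1-p)\log\frac1{1-p}\Big]\mathrm d\mu,$$
and (7) gives $\dim\mu\le\min\{d,h/\chi\}$. For $b=1$, we have $h\le q\log(en)$.

By (6) and subadditivity of entropy, $\dim\mu\le\sum_i\dim\alpha_0^i$. Each term is at most $1$. For $b=1$, (7) also bounds it by $H(\xi^i_0)/\chi\le q_i\log(e/q_i)/\chi$. This proves all the upper bounds.

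**A rational quotient.** For the lower bounds, we may assume $\dim\mu<d$. Apply Theorem 3 with $g_t=(\eta/b)X\xi_{-t}$, and let $v:=\dim V<d$. Write $\rho=Q'/Q$ in lowest terms, so that $Q\ge2$, and put
$$z_k:=\sum_{t=1}^kQ^{t-1}(Q')^{k-t}\,\xi_t\in\mathbb Z^n. \tag{12}$$
Then $Y_k$ has the law of $(\eta/b)Q^{1-k}Xz_k$.

Let $\Lambda_k$ be the set of differences of two values of $z_k$ that put $PY_k$ in the same cell of side $2^{-\Gamma k}$. Every $z\in\Lambda_k$ satisfies
$$\|z\|\le\sqrt n\,kQ^k,\qquad\mathrm{dist}(Xz,V)=O(Q^k2^{-\Gamma k}).$$
Any $v+1$ vectors of $V$ have zero wedge product. So the images under $X$ of any $v+1$ elements of $\Lambda_k$ have wedge product of norm $O((kQ^k)^{v+1}2^{-\Gamma k})$.

Fix $\Gamma>(d+\tau)\log_2Q$. Since $v+1\le d$, H2 forces $\dim\operatorname{span}\Lambda_k\le v$ for all large $k$.

The quotient of $\mathbb Z^n$ by $\mathbb Z^n\cap\operatorname{span}\Lambda_k$ is free of some rank $r\ge n-v$. Let $\Pi:\mathbb Z^n\to\mathbb Z^r$ be the quotient map, which depends on $k$. The cell of $PY_k$ determines $\Pi z_k$, so Theorem 3 gives
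$$\dim\mu\ge v+\frac{H(\Pi z_k)}{k\chi}-o(1). \tag{13}$$

Reduce $\Pi$ modulo a prime divisor of $Q$. It remains surjective, so there is a set $J$ of $r$ indices for which the reductions of $\Pi e_j$, $j\in J$, form a basis. These $\Pi e_j$ are linearly independent over $\mathbb Q$. They are also distinct and nonzero modulo $Q$. At most $v$ indices lie outside $J$.

**Lower bound in Theorem 1.** Since $Q'$ is invertible modulo $Q$, reducing (12) modulo $Q,Q^2,\dots$ recovers $\xi_1,\xi_2,\dots$ in turn. Hence $H(z_k)\ge kh$.

The vector $z_k$ is determined by $\Pi z_k$ and its coordinates outside $J$. Since $\mathbb P(\xi_t^i=1)\le1/m$, each coordinate has entropy at most $k\log(em)/m\le k\chi$. Therefore $H(\Pi z_k)\ge kh-vk\chi$, and (13) gives $\dim\mu\ge h/\chi$.

**Lower bound in Theorem 2.** Let $G_t:=\Pi z_k\bmod Q^t$. By (12), $G_t$ is a function of $\xi_1,\dots,\xi_t$. Given $\xi_{<t}$, it determines $\Pi\xi_t\bmod Q$. Thus
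$$H(\Pi z_k)\ge\sum_{t=1}^kH(G_t\mid G_{t-1})\ge\sum_{t=1}^kH(G_t\mid\xi_{<t})\ge\sum_{t=1}^kH(\Pi\xi_t\bmod Q\mid\xi_{<t}).$$

The past $\xi_{<t}$ determines $\mathcal A:=\mathcal A(W_{t-1})$. Given this past, $\Pi\xi_t\bmod Q$ is a function of the uniform index $U_t$. It takes at least $|\mathcal A\cap J|$ nonzero values, and it also takes the value zero unless $|\mathcal A|=n$.

A function of a uniform variable on $n$ points that takes $N+1$ values has entropy at least $(N/n)\log n$. Indeed, by concavity the entropy is smallest for the class sizes $(n-N,1,\dots,1)$. Since $\mathbb P(|\mathcal A|=n)/n\le\min_iq_i$, we obtain
$$H(\Pi z_k)\ge k\Big(\sum_{j\in J}q_j-\min_iq_i\Big)\log n.$$

If $J$ is empty, then $\dim\mu\ge v\ge n\ge D$. Otherwise, put $s_i:=q_i\log n/\chi$. For one $j\in J$, use $s_j-\min_is_i\ge t_j-\min_it_i$. For the other $j\in J$, use $s_j\ge t_j$. Together with $v\ge\sum_{i\notin J}t_i$, this gives
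$$v+\frac{H(\Pi z_k)}{k\chi}\ge D-\min_it_i.$$
Now let $k\to\infty$ in (13). ∎

### B.3 Proof of Corollary 1

Write $W_1=W_0-\eta G$, where $\|G\|\le2R$ and $\mathbb E[G\mid W_0]\in\partial F(W_0)$. Let $\Delta_t:=\|W_t-w^*\|^2$. Strong convexity and the bound on $G$ give
$$\mathbb E[\Delta_1-\Delta_0\mid W_0]\le-2\eta\lambda\Delta_0+4\eta^2R^2,\qquad(\Delta_1-\Delta_0)^2\le32\eta^2R^2\Delta_0+32\eta^4R^4.$$
Stationarity of $\Delta_t$ gives $\mathbb E\Delta_0=O(\eta)$. Stationarity of $\Delta_t^2$ then gives
$$4\eta\lambda\,\mathbb E\Delta_0^2\le40\eta^2R^2\,\mathbb E\Delta_0+32\eta^4R^4,$$
so $\mathbb E\Delta_0^2=O(\eta^2)$.

If $\langle x_i,w^*\rangle>1$, Markov's inequality gives $q_i=O(\eta^2)$. Such an example contributes $o(1)$ to both sums in Theorem 2. There is at least one, so $\min_it_i\to0$.

If $\langle x_i,w^*\rangle<1$, then $q_i\to1/n$. For the remaining examples, use $\sum_iq_ix_i=\lambda\mathbb EW_0\to\lambda w^*$. Their linear independence gives $q_i\to q_i^*>0$. Since $\chi\to0$, every support vector eventually contributes exactly $1$ to both sums. ∎

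### B.4 Proof of Proposition 2

Let $g:=X\xi_1$, so that $W_1=\rho W_0+\eta g$. Updates use only violators, so $\mathbb E\langle W_0,g\rangle\le q$ and $\mathbb E\|g\|^2\le R^2q$. Stationarity gives $\mathbb Eg=\lambda\mathbb EW_0$ and
$$(1-\rho^2)\,\mathbb E\|W_0\|^2\le(2\rho\eta+\eta^2R^2)\,q.$$
Hence $\lambda\mathbb E\|W_0\|^2\le(1+\eta R^2)q$. For any $u$,
$$q-\hat L(u)\le\langle u,\mathbb Eg\rangle\le\|u\|\sqrt{\lambda(1+\eta R^2)q}\le\frac q2+\frac\lambda2(1+\eta R^2)\|u\|^2.$$
Solve for $q$, and use $\dim\mu\le q\log(en)/(\eta\lambda)$ from Theorem 2. In the separable case, take $u$ to be the separating unit vector divided by $\gamma$. ∎

### B.5 Proof of Proposition 3

Put $\Sigma_t:=\sum_i\alpha_t^i$. Then
$$\langle x_i,W_t\rangle=\eta(\gamma^2\Sigma_t+\varepsilon^2\alpha_t^i)\ge0.$$
An update requires $\eta\gamma^2\Sigma_t<1$, so $\Sigma_t\le\Sigma_*:=1+1/(\eta\gamma^2)$ almost surely. Also, $q=\eta\lambda\,\mathbb E\Sigma_0\le\chi\Sigma_*$. Markov's inequality, applied to the margin of a uniformly chosen example, gives $1-q\le(\gamma^2+\varepsilon^2/n)\,q/\lambda$. Thus
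$$q\ge\frac\lambda{\lambda+\gamma^2+\varepsilon^2/n}. \tag{14}$$

It remains to show that the updates are spread over many examples. Put $\theta:=2\Sigma_*/n$, which is below $1$ for large $n$. Call $i$ *large* at time $t$ if $\alpha^i_t>\theta$. Fewer than $n/2$ indices are large.

If a large index violates, then so does every index that is not large, and $|\mathcal A|>n/2$. Updates on $i$ made while $i$ is large therefore have frequency at most
$$\mathbb P(|\mathcal A|>n/2)/n\le2q/n\le\chi\theta.$$
After any update on $i$ we have $\alpha^i\ge1$. Updates on $i$ made while it is not large are therefore at least $\log(1/\theta)/\chi$ steps apart. Adding the two frequencies gives
$$\frac{q_i\log n}\chi\le\kappa_n:=\Big(\theta+\frac1{\log(1/\theta)}\Big)\log n.$$
Here $\kappa_n\ge1$, and $\kappa_n\to1$ independently of $\lambda$. Hence $D\ge q\log n/(\kappa_n\chi)$.

The $x_i$ are linearly independent and $D\le n<d$, so Theorem 2 gives $\dim\mu\ge D-1$. Conclude with (14) and $\chi=(1+o(1))\eta\lambda$. ∎

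### B.6 Proof of Corollary 2

Keep the latest $T:=\lceil L/\chi\rceil\le2L/\chi$ terms of the series (8) for $W_0$. This changes $\langle x,W_0\rangle$ by at most $e^{-L}R^2/\lambda\le1/4$ whenever $\|x\|\le R$.

The result is a nonnegative combination of the examples used in those steps, with total weight at most $1/\lambda$. By Carathéodory's theorem, at most $d+1$ of them are needed. By Theorem 2, the number $N$ of retained examples satisfies
$$\mathbb EN\le\min\Big\{d+1,\sum_i\min\{1,Tq_i\}\Big\}\le\frac{2L}{\log n}\min\{d+1,D\}\le\frac{2L}{\log n}(\dim\mu+1). \tag{15}$$

Round the weights down to multiples of $1/(4nR^2)$. The resulting vector $\hat w$ satisfies $|\langle x,W_0-\hat w\rangle|<1/2$ whenever $\|x\|\le R$. It is described by $N$ indices and $N$ rounded weights, and there are at most $e^{2LN}$ such descriptions.

Fix a description, and condition on its $N$ examples. Let $\hat p:=\mathbb P_x(\langle x,\hat w\rangle<1/2)$, and let $K$ count the other examples with $\langle x_i,\hat w\rangle<1/2$. Then $\mathbb Ee^{-K}\le e^{-(n-N)\hat p/2}$. So $(n-N)\hat p\le2K+2t$ with probability at least $1-e^{-t}$.

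Take $t=3LN+\log(2/\zeta)$. Since $e^L\ge2$, the failure probabilities over all descriptions sum to at most $\zeta$. Outside that event, using $K\le|\mathcal A(W_0)|$,
$$\mathbb P_x(\langle x,W_0\rangle\le0)\le\hat p\le\frac{2|\mathcal A(W_0)|+8LN+2\log(2/\zeta)}n.$$
Take expectations over the stationary process and apply (15). ∎
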